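# Polynomial-Time Approximation of Euclidean and Spherical Multi-Dimensional Scaling in Fixed Dimension and at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidimensional scaling (MDS) asks for $n$ points minimizing $\sum_{i<j}|f(x_i,x_j)-d_{ij}|^p$, where $f$ is the distance in the target space. We give one randomized algorithm for least-squares MDS ($p=2$), robust MDS ($p=1$) and all exponents in between. The target may be $\mathbb R^k$, or the sphere $\mathbb S^k$ with chordal or geodesic distance. For fixed $k,p,\varepsilon$ and entries in $[0,\Delta]$, the algorithm uses $(n\Delta)^{O(1)}$ operations on reals and, with high probability, finds a configuration of cost at most $(1+\varepsilon)\mathrm{OPT}+1/\Delta$.

For Euclidean targets and integer entries the additive term disappears. Thus least-squares and robust MDS with polynomially bounded integer distances have a polynomial-time approximation scheme in every fixed dimension.

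## 1 Introduction

MDS turns a matrix of dissimilarities into a low-dimensional point set by minimizing the total discrepancy of the distances [19]. The problem is nonconvex, and in practice it is solved by local methods such as majorization [12].

Agarwal, Phillips and Venkatasubramanian [1] showed that one local method handles the least-squares, robust and spherical variants together. It moves one point at a time while the others are held fixed. They proved that the cost decreases, and noted that the method has no guarantee on the final error. We show that the same variants admit a common algorithm with a global guarantee.

### 1.1 Our Work

Let $(T,f)$ be $\mathbb R^k$ with the Euclidean distance, or the unit sphere $\mathbb S^k$ with the chordal or geodesic distance. For $X\in T^n$ put
$$\mathrm{cost}(X)=\sum_{i<j}|f(x_i,x_j)-d_{ij}|^p,\qquad \mathrm{OPT}=\min_X\mathrm{cost}(X).$$
The $d_{ij}$ need not satisfy the triangle inequality.

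**Theorem 1.** *Fix $k\ge1$, $p\in[1,2]$ and $\varepsilon>0$. Given $\Delta\ge2$ and numbers $d_{ij}\in[0,\Delta]$, a randomized algorithm running in time $(n\Delta)^{O(1)}$ finds, with probability at least $1-1/n$, a configuration $X\in T^n$ with*
$$\mathrm{cost}(X)\le(1+\varepsilon)\mathrm{OPT}+1/\Delta .$$

**Corollary 2.** *If in addition $T=\mathbb R^k$ and the $d_{ij}$ are integers, then one can achieve $\mathrm{cost}(X)\le(1+\varepsilon)\mathrm{OPT}$ in time $(n\Delta)^{O(1)}$.*

By rescaling, Theorem 1 also handles arbitrary nonnegative inputs for $\mathbb R^k$ in polynomial time, with additive error $n^{-c}\max d_{ij}^p$ for any fixed $c$. The exponent in the running time is a large function of $k,p,\varepsilon$, so the algorithm is not practical. We do not obtain time polynomial in $\log\Delta$.

The algorithm moves blocks of points. It cuts the current configuration in two and guesses the effect of the second block on the first. It then places the first block recursively and lets the second respond. The recursion has logarithmic depth, so guessing even one full position per level would take quasi-polynomial time. Two ideas avoid this.

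First, a block is summarized by two ellipsoids that describe its current and optimal positions jointly. These almost always shrink along the recursion, and a volume argument shows that they cost a constant number of bits per level on average.

Second, very close pairs on opposite sides of a cut must be controlled separately. For $p<2$ their effect decays geometrically with their distance. For $p=2$ every distance scale can contribute equally. We show that this happens at few places, and that the optimum is almost a rigid copy of the current configuration there. A certificate of logarithmic length records these places, and the recursion forgets most of it after leaving the cut.

**Spherical MDS.** Geodesic distance is singular at antipodal pairs as well as at coincident ones. We therefore cut in projective space, and the rest of the argument is unchanged.

**Summary of contributions.**

- Section 4 gives the algorithm, and proves that it runs in polynomial time and computes a valid upper bound on the cost.
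- Section 5 proves that this bound is close to the optimum.
- Section 6 deduces Theorem 1 and Corollary 2.

## 2 Background and Existing Methods

Exact minimization is NP-hard already on the line [10]. For total additive error on the line, Dhamdhere [14] gave a logarithmic approximation for non-contracting embeddings. Constant factors are known for the *maximum* error on the line [18] and in the $\ell_1$ plane [6]. We know of no published polynomial-time constant-factor approximation for the objectives in Theorem 1.

The closest work is that of Anderson, Bakshi and Hopkins [3], who give a polynomial-time *additive* scheme for least-squares MDS in $\mathbb R^k$. Their error is a fixed fraction of $\sum d_{ij}^2$, which can far exceed $\mathrm{OPT}$ when the data fit well. Their running time is polynomial in the bit length of the input, whereas ours is polynomial in $\Delta$.

**Other objectives.** The weighted Kamada–Kawai objective is studied in [7, 13]. Multiplicative schemes were recently found for minimizing the *number* of incorrect distances [15, 16]. Worst-case multiplicative distortion in fixed dimension is hard to approximate within polynomial factors [20]. Entrywise $\ell_p$ low-rank approximation has an approximation scheme for $0<p<2$ [8]. This does not apply to MDS, where only the squared distances have low rank.

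**Techniques that we borrow.** Guessing the effect of one block on another comes from algorithms for dense problems [5], and Lemma 4 is a form of weak regularity [17]. Our ellipsoids play the role of well-conditioned bases [11]. Random geometric cuts follow Arora [4]. The random certificates use the idea of color-coding and random separation [2, 9].

## 3 Definitions

We write $\lesssim$, $\asymp$ and $c$ for constants depending only on $k,p$. Constants in $O(\cdot)$ may also depend on $\varepsilon$. We assume $\varepsilon\le1/2$, and let $\theta$ be a sufficiently small multiple of $\varepsilon$. For $0<\vartheta\le1$ and real $u,v$,
$$\big||u+v|^p-|u|^p\big|\le\vartheta|u|^p+(6/\vartheta)|v|^p.\tag{1}$$

Put $\iota(x)=xx^{\mathsf T}$ in the geodesic case and $\iota(x)=x$ otherwise. Until Section 6, positions are restricted to a finite set $P\subset T$ in the unit ball. We fix a sufficiently large $N\ge\max(n^{10},|P|,\max d_{ij})$ such that distinct points of $\iota(P)$ are at $\ell_\infty$-distance at least $1/N$. Let $X^*$ be optimal in $P^n$. The main step is the following.

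**Proposition 3.** *Given $Z\in P^n$, one can find in time $N^{O(1)}$, with probability at least $1-1/N$, a configuration in $P^n$ of cost at most*
$$\mathrm{cost}(X^*)+\varepsilon\big(\mathrm{cost}(Z)+N^{-1/2}\big).$$

A *placement* is a pair $a=(i,x)$ with $x\in P$, and $i^*$ denotes $(i,x_i^*)$. A *field* is a real function $F$ on placements. For a configuration $X$ of a set of indices, $F(X)=\sum_iF(i,x_i)$. If $X$ is random, $F(X)$ denotes the expectation of this sum.

For $a=(i,x)$ and $b=(j,y)$ define
$$G_{ij}=f(z_i,z_j)-d_{ij},\qquad \delta(a,b)=f(x,y)-f(z_i,z_j),$$
$$e_{ij}=|\delta(i^*,j^*)|,\qquad \rho_{ij}=\|\iota(z_i)-\iota(z_j)\|_\infty .$$
The pair costs $|G_{ij}+\delta(a,b)|^p$. Also $\sum e_{ij}^p\lesssim\mathrm{cost}(Z)$.

We use three properties of the target. Let $\Phi(s)=-\cos s$ in the geodesic case and $\Phi(s)=s^2/2$ otherwise. First, with $\psi(a)=(1,x,|x|^2,z_i,|z_i|^2)\in\mathbb R^r$, there is a fixed symmetric matrix $M$ such that
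$$K(a,b):=\Phi(f(x,y))-\Phi(f(z_i,z_j))=\psi(a)^{\mathsf T}M\psi(b).\tag{2}$$

Second, let $q(a,b)$ be the average of $\Phi'$ between $f(z_i,z_j)$ and $f(x,y)$. It is a Lipschitz function of these two distances, and
$$K=\delta q,\qquad q\asymp\rho_{ij}+|\delta|.\tag{3}$$
In the geodesic case $\rho_{ij}\asymp\sin f(z_i,z_j)$. Then (3) follows because the sine is concave and Lipschitz on $[0,\pi]$, and its integral over a subinterval of length $|\delta|$ is at least $1-\cos\delta$.

Third, consider indices with all $\rho_{ij}\le R$. In the geodesic case, multiply $z_i$ and $x$ by a sign that moves $z_i$ into the hemisphere around one fixed member of the set. Call the results $\zeta_a$ and $\xi_a$. In the other cases put $\zeta_a=z_i$ and $\xi_a=x$. This leaves $q$ unchanged, and
$$\delta(a,b)=\pm\big(f(\xi_a,\xi_b)-f(\zeta_a,\zeta_b)\big),\qquad f(\zeta_a,\zeta_b)\lesssim R,\tag{4}$$
where $\pm$ is the product of the two signs.

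**Notes.** Running times count operations on reals, including elementary functions and uniform random draws. We use three classical facts.

- *John's theorem*, combined with Carathéodory's: a continuous quasi-norm on $\mathbb R^r$ with triangle constant at most $8$ is $\asymp|Et|$ for some positive definite $E$.
- *Hardy's inequality*: $\sum_m\big(\frac1m\sum_{j\le m}a_j\big)^s\le4\sum_ja_j^s$ for $a_j\ge0$ and $s\ge2$.
- *The maximal inequality*: for a finite measure $m$ on $\mathbb R$, the set of $t$ with $\sup_{s>0}m([t-s,t+s])/s>y$ has length $\lesssim m(\mathbb R)/y$.

## 4 Algorithm

### 4.1 A Geometric Perspective: Cells and Labels

A *cell* is a set $C$ of indices together with an axis-parallel box containing their points $\iota(z_i)$. Its longest side is denoted by $R$. The root has all indices and the cube of side $2$ centered at the origin. A cell is divided into children $A,B$ as follows.

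- If $R\ge1/N$, we make a *cut*: a hyperplane perpendicular to the first longest side, passing through its middle third.
- If $R<1/N$ and $|C|>1$, we halve the indices in a fixed way and keep the box.

Empty cells, and singletons with $R<1/N$, are terminal.

Every side of a box is at least $R/3$. A cut reduces $R$ by a factor of at most $3$, and $c$ consecutive cuts halve it. Hence $R\ge1/(3N)$ always, and the depth is $\lesssim\log N$. A cell *touches* an ancestor's cut if one of its facets lies in that hyperplane. It touches at most $c$ cuts.

Each box has a sequence of independent, uniformly random cuts, generated when first needed and then stored.

For positive definite matrices put $\mathrm{dist}(E,E')=\max_{t\ne0}\big|\log(|Et|/|E't|)\big|$. Let $\mathcal E$ be a $1$-separated $c$-net of the matrices with eigenvalues in $[N^{-3},N]$. It can be built greedily from a grid of polynomial size. A ball of radius $s$ contains at most $e^{c(s+1)}$ members of $\mathcal E$. Indeed, after a change of coordinates taking the center to the identity, their quadratic forms have norm at most $e^{2s}$ and differ pairwise by at least $e^{-2s}$.

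A *label* is a tuple $(E_1,E_2,\beta,o)$. Here $E_1,E_2\in\mathcal E$, the number $\beta\in[N^{-2},N^4]$ is a power of two, and the integer $o\ge1$ selects a cut from the box's sequence. If the parent's label is $(E_1',E_2',\beta',o')$, the label's *price* is
$$o+\mathrm{dist}(E_1,E_1')+\mathrm{dist}(E_2,E_2')+|\log(\beta/\beta')|.$$
At the root we use identity matrices and $\beta'=1$. The total price on a path is limited to a budget of $O(\log N)$, with a sufficiently large constant.

A label defines
$$D(a)=|E_1M\psi(a)|^{1/2},\qquad u(a)=E_2^{-1}\psi(a),\qquad v(a)=\frac{E_2M\psi(a)}{R\beta^{1/p}} .$$
When $R\ge1/N$ we reject the label unless $\|E_2ME_2\|\le cR\beta^{1/p}$, with the constant from Lemma 7. Thus at every cut
$$K(a,b)=R\beta^{1/p}\langle u(a),v(b)\rangle,\qquad |v(b)|\lesssim|u(b)|.\tag{5}$$
A placement is an *inlier* if $D(a)\le\Lambda R$, and an *outlier* otherwise. The constant $\Lambda\ge1$ also comes from Lemma 7.

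In the next two subsections both children are nonempty. If one is empty, all the fields defined there are zero.

### 4.2 Implementing Far Interactions

Let $J_0=O(1)$ be a sufficiently large integer. At a cut, two placements on opposite sides are *near* if both are inliers and $\rho_{ij}\le2^{-J_0}R$. For near pairs put
$$\tilde\delta=\max(0,\,2^{J_0+1}\rho_{ij}/R-1)\,\delta .$$
For all other pairs, and at halving steps, put $\tilde\delta=\delta$. For independent random configurations $X$ of $A$ and $Y$ of $B$, the *reduced cost* is
$$I(X,Y)=\mathbb E\sum_{i\in A,\,j\in B}\big|G_{ij}+\tilde\delta((i,x_i),(j,y_j))\big|^p .$$

Let $\eta=(\beta/(|A||B|))^{1/p}$. For a placement in the child $C'$ define its size by
$$s(a)=\begin{cases}|C'|^{-1/p}+|u(a)|&\text{for inliers},\\ |C'|^{-1/p}(1+D(a)/\eta)&\text{for outliers}.\end{cases}$$
Let $S$ be the field $s^p$, and put $H(a,b)=\tilde\delta(a,b)/(\beta^{1/p}s(a)s(b))$.

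Call a matrix *tame* if its entries are $O(1)$ and, for each $\vartheta>0$, its rows and columns can be divided into $O_\vartheta(1)$ classes so that it varies by at most $\vartheta$ on each block. Bounded functions of the row alone or the column alone are tame. Sums, products and bounded Lipschitz functions of tame matrices are tame.

Lemma 9 will show that the intended label satisfies
$$H\text{ is tame},\qquad \sum_{A\times B}|G_{ij}|^p\le\beta .\tag{6}$$
This implies, for a constant $c_1=O(1)$,
$$I(X,Y)\le c_1\beta\,(1+S(X)S(Y)).\tag{7}$$
Fix a constant $\Lambda_1$ that is sufficiently large in terms of $c_1$ and $\theta$.

**Lemma 4.** *In polynomial time one can either reject a label or list $O(1)$ fields on $A$. If (6) holds, the label is not rejected. In that case, for every random $Y$ with $S(Y)\le\Lambda_1$, some listed field $F$ satisfies*
$$|F(X)-I(X,Y)|\le\theta\beta(1+S(X))\quad\text{for all random }X.$$
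*The same holds with $A$ and $B$ exchanged.*

*Proof.* Scale so that $\beta=1$. For $i\in A$ let $\mu_i=1/|A|+\sum_{j\in B}|G_{ij}|^p$, and define $\mu_j$ for $j\in B$ symmetrically. Each side has total weight at most $2$. Call $a=(i,x)$ *heavy* if $s(a)^p>\mu_i/\vartheta$, and *light* otherwise.

Divide the placements into $O_\vartheta(1)$ classes, each entirely heavy or entirely light. Require that $H$ vary by at most $\vartheta$ on each block, and that $s(a)/\mu_i^{1/p}$ vary by at most $\vartheta$ on each light class. Greedy clustering of rows and columns in $\ell_\infty$ finds such classes. We reject if the number of classes, $\max|H|$ or $\sum|G_{ij}|^p$ exceeds its bound under (6).

Round $H$ to a constant on each block, and round the ratio $s(a)/\mu_i^{1/p}$ down to a constant on each light class. This replaces $\tilde\delta$ by $\delta'$, where
$$|\tilde\delta-\delta'|\le O(\vartheta)\,(s(a)+\mu_i^{1/p})(s(b)+\mu_j^{1/p}).$$
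On pairs with a heavy member, further replace $|G_{ij}+\delta'|^p$ by $|G_{ij}|^p+|\delta'|^p$. The expected sum of $|G_{ij}|^p$ over those pairs is at most $\vartheta(S(X)+S(Y))$. By (1) with parameter $\sqrt\vartheta$, the two replacements change $I$ by $O(\sqrt\vartheta)(1+S(X))$. Choose $\vartheta$ so that this is at most $\frac\theta2(1+S(X))$.

The result is a field on $A$. Its value at $a=(i,x)$ is $\sum_j|G_{ij}|^p$ plus one term for each class $\mathcal B$ on the other side. There are two kinds of terms.

If $a$ or $\mathcal B$ is heavy, the term is the rounded value of $s(a)^p$ times a coefficient of size $O(1)$. The coefficient depends only on $Y$ and the two classes, and we enumerate it on a fine grid.

If both are light, the term is
$$\mu_i\sum_j\mu_jk_{ij}\Pr[(j,y_j)\in\mathcal B],\qquad k_{ij}=|\hat G_{ij}+w|^p-|\hat G_{ij}|^p .$$
Here $\hat G_{ij}=G_{ij}/(\mu_i\mu_j)^{1/p}$, and $w=O(1)$ depends only on the classes. We have $|k_{ij}|=O(1+|\hat G_{ij}|^{p-1})$ and $2(p-1)\le p$. So $(k_{ij})$ has Hilbert–Schmidt norm $O(1)$ as an operator $L_2(B,\mu)\to L_2(A,\mu)$, and only $O(1)$ of its singular values exceed any given positive constant. An approximate singular value decomposition therefore gives a net of size $O(1)$, at any constant accuracy, for the images of all vectors in $[0,1]^B$. By Cauchy–Schwarz, using a net point changes the sum over $i$ by at most $\sqrt2$ times that accuracy.

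Take all combinations of these choices, with total error at most $\frac\theta2(1+S(X))$. ∎

### 4.3 Implementing Near Interactions

Let $t_iR$ be the distance from $\iota(z_i)$ to the cut. A near pair has *scale* $\ell$ if $2^{-\ell-1}R<\rho_{ij}\le2^{-\ell}R$. Then $t_i,t_j\le2^{-\ell}$ and $J_0\le\ell\le\log_2(RN)$.

We define a nonnegative field $g^\ell$ for each such scale, and an auxiliary field $g^0$. All of them vanish on outliers. For a scale $\ell$, the field $g^\ell$ also vanishes where $t_i>2^{-\ell}$. The formulas below give the remaining values.

**Robust MDS: $p<2$.** Put $g^\ell(a)=\sqrt\beta\,2^{\ell p/2}|u(a)|^p$ and $g^0=0$. There is a single, empty, certificate.

**Least-squares MDS: $p=2$.** Group the scales into consecutive *bands* $[J,\lfloor1.1J\rfloor)$, starting from $J=J_0$. Sums over $J$ run over the bands, and $\varrho$ always means $2^{-J}$.

For each band, cover the box by the closed cubes $Q$ of side $2\varrho R$ with corners on a grid of spacing $\varrho R$. Each point lies in at most $c$ cubes, and each near pair of the band lies in a common cube. Let $n_Q$ be the number of indices of $C$ in $Q$. An inlier in $Q$ is *small* if
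$$|u(a)|^2\le n_QR^2\varrho^{2.8}/\beta .$$

A *certificate* assigns to each cube a power of two $W\in[1,J^2]$. If $W>1$, it also assigns a projection $\Pi$ from a fixed $(1/W)$-net, of size at most $W^c$, of the orthogonal projections of $\mathbb R^r$. For $W=1$ put $g_Q(a)=|u(a)|^2$. Otherwise put
$$g_Q(a)=\varrho^{0.05}|u(a)|^2+\mathbf 1[a\text{ small}]\cdot\begin{cases}W^{-1}|\Pi u(a)|^2+W|\Pi^\perp u(a)|^2&\text{on }A,\\ W|\Pi v(a)|^2+W^{-1}|\Pi^\perp v(a)|^2&\text{on }B.\end{cases}$$
Using the cubes of the band containing $\ell$, define
$$g^\ell(a)=\sqrt\beta\,2^\ell\sum_{Q\ni i}g_Q(a),\qquad g^0(a)=\beta|u(a)|^2\sum_{J:\,t_i\le\varrho}\varrho^{-0.9}.$$

A *random certificate* chooses $W$ with probability proportional to $W^{-3}$ and then $\Pi$ uniformly, independently for all cubes. Each box stores $N^{O(1)}$ independent random certificates, with a sufficiently large exponent.

**Where the fields are charged.** A *scale-$\ell$ cell* of a cut is the first cell on a path below it whose longest side is at most $9\cdot2^{-\ell}R$. That side exceeds $3\cdot2^{-\ell}R$. If such a cell does not touch the cut, a later parallel cut has left a gap wider than $2^{-\ell}R$, so $g^\ell$ vanishes on it.

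Let $\Gamma=c/\theta$ with $c$ sufficiently large. For a cell $C'$ put
$$\mathrm{near}_{C'}=\sqrt\Gamma\sum g^\ell,$$
summing over the ancestor cuts and scales for which $C'$ is a scale-$\ell$ cell. At most $c$ terms are nonzero.

### 4.4 The Recursion

The recursion returns randomized solutions. A *plan* for a terminal singleton is a position. A *split* of a nonterminal cell consists of a label, a certificate and plans $\pi_A,\pi_B$ for the children. A plan for such a cell is a distribution over splits. To execute it, draw a split and execute the two child plans independently.

Terminal plans have value zero. The value of a split is
$$\mathrm{val}=I(\pi_A,\pi_B)+\sum_{C'\in\{A,B\}}\Big(\Gamma g^0(\pi_{C'})+\mathrm{near}_{C'}(\pi_{C'})^2+\mathrm{val}(\pi_{C'})\Big).$$
The value of a plan is the average value of its splits. Note that the squares are squares of expectations.

> **PlaceCell**$(C,\varphi,g,\lambda_0)$, for fields $\varphi$ and $g\ge0$.
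>
> 1. If $C$ is empty, return the empty plan. If it is a terminal singleton, return the position minimizing $\varphi+g^2$.
> 2. Enumerate all powers of two $\lambda\in[\lambda_0,N^{O(1)}]$, all unrejected labels within budget, and all stored certificates. For each child $C'$, also enumerate $\alpha\in\{\theta,c_1^2/\theta\}$ and a field $F$ that is zero or listed by Lemma 4.
> 3. For each combination, compute for both children
> $$\pi_{C'}=\mathrm{PlaceCell}\big(C',\ \varphi+\lambda g+\Gamma g^0+F,\ \ \mathrm{near}_{C'}+\sqrt{\alpha\beta}\,S,\ \ \lambda/16\big).$$
> Record the split if neither call fails.
> 4. Return the distribution $\pi$ over recorded splits that minimizes $\varphi(\pi)+g(\pi)^2+\mathrm{val}(\pi)$. Fail if none was recorded.

Step 1 is the single-point placement of [1]. Step 4 minimizes a convex function over the convex hull of the planar points $(g,\varphi+\mathrm{val})$. Each plan is stored with its value, its one-point marginals and pointers to its child plans.

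The root call has $\varphi=g=0$ and $\lambda_0\asymp1/N$ a power of two. We execute the returned plan $O(\log N)$ times and output the cheapest result.

### 4.5 Soundness and Running Time Proofs

**Lemma 5.** *At a split with a cut,*
$$\mathbb E\sum_{\text{near pairs}}|\delta|^p\ \lesssim\ \mathcal N:=g^0(\pi_A)+g^0(\pi_B)+\mathbb E\sum_\ell\ \sum_{C'\text{ of scale }\ell}g^\ell(\pi_{C'})^2 .$$
*Consequently, a plan $\pi$ for the root has expected cost at most $(1+\theta)\mathrm{val}(\pi)$.*

*Proof.* Take a near pair of scale $\ell$. By (3) and (5), $|\delta|^p\lesssim\beta2^{\ell p}|\langle u(a),v(b)\rangle|^p$. For $p<2$ this is $\lesssim g^\ell(a)g^\ell(b)$.

For $p=2$, choose a cube $Q$ containing the pair. If $W=1$ or both placements are small, Cauchy–Schwarz gives the same bound. Otherwise suppose, by symmetry, that $a$ is not small. Then
$$\delta^2\lesssim|K|\lesssim R\sqrt\beta\,|u(a)||u(b)|\le\frac{\beta\varrho^{-0.9}|u(a)|^2}{n_Q}+n_QR^2\varrho^{0.9}|u(b)|^2 .$$
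The last term is at most $\beta\varrho^{-1.9}|u(a)|^2|u(b)|^2\le g^\ell(a)g^\ell(b)$. The other term sums to $\lesssim g^0(a)$ over all partners of $a$.

To sum the products $g^\ell(a)g^\ell(b)$, condition on the splits above the scale-$\ell$ cells. These cells then execute independently. Each lies within distance $2^{-\ell}R$ of at most $c$ others. A neighboring pair $C',C''$ contributes at most
$$g^\ell(\pi_{C'})\,g^\ell(\pi_{C''})\le g^\ell(\pi_{C'})^2+g^\ell(\pi_{C''})^2 .$$
This proves the first claim.

Every pair of indices is separated exactly once. By (1), the pairs separated at a split have expected cost at most $(1+\theta)I+\Gamma\mathcal N$. Finally, $\mathrm{near}_{C'}(\pi_{C'})^2$ is at least the sum of the squares of its terms. ∎

**Lemma 6.** *With memoization, the algorithm runs in time $N^{O(1)}$.*

*Proof.* The *trace* of a call lists all choices leading to it except the certificates. We first show that there are $N^{O(1)}$ traces.

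The side, $F$ and $\alpha$ give $O(1)$ choices per level. There are $e^{O(s)}$ labels of price at most $s$, and the prices, rounded up, sum to $O(\log N)$. This leaves $N^{O(1)}$ label sequences. The integer $\log_2\lambda$ starts above $-O(\log N)$, stays below $O(\log N)$, and falls by at most $4$ per level. Its total variation is thus $O(\log N)$, which leaves $N^{O(1)}$ sequences.

A call is determined by its trace, the certificates of the cuts it touches, and the restriction of $\varphi$ to $C$. It touches at most $c$ cuts, which gives $N^{O(1)}$ choices of those certificates.

Given the trace, $\varphi$ depends on certificates only through the fields $\mathrm{near}_{C'}$ of cells on the path. Suppose that a cut contributes at scales up to $\ell$. Then the path touches it for $\gtrsim\ell$ steps. The contributing cells of one band are nested, so they meet at most $c$ cubes of that band. There are $\lesssim\log\ell$ bands, and each cube has at most $\ell^c$ assignments. Hence the cut accounts for $2^{O(\ell)}$ possibilities.

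Each cell on the path touches at most $c$ cuts, so these values of $\ell$ sum to $O(\log N)$. There are therefore $N^{O(1)}$ distinct calls, and each does polynomial work. ∎

## 5 Approximation Proofs

We use $X^*$ to choose a label and a certificate for each cell, starting at the root. We call the result the *reference hierarchy*. It is used only in the analysis.

### 5.1 Choosing the Ellipsoids

For a nonempty cell $C$, choose $E_1\in\mathcal E$ with
$$|E_1t|\asymp\Big(\frac1{|C|}\sum_{j\in C}|\langle t,\psi(j^*)\rangle|^{1/4}\Big)^4+N^{-2}|t| .$$
This defines $D$. Put $w_j=\min(1,R/D(j^*))^2$. Let $\mathcal V$ consist of the vectors $w_j\psi(j^*)$ for $j\in C$, together with $N^{-2}$ times the coordinate vectors. Choose $E_2\in\mathcal E$ with
$$|E_2t|^p\asymp\sum_{y\in\mathcal V}|\langle t,y\rangle|^p .$$
Both choices exist by John's theorem. Define also
$$h_i=\Big(\frac1{|C|}\sum_{j\in C}e_{ij}^{1/2}\Big)^2,\qquad \omega_{ij}=\min\Big(\frac{\rho_{ij}+e_{ij}}R,\frac R{\rho_{ij}+e_{ij}}\Big),$$
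$$\gamma=n^2N^{-p}+\mathbf 1[R\ge1/N]\sum_{i,j\in C}e_{ij}^p\,\omega_{ij}^{1/2}.$$

**Lemma 7.** *For a constant $\Lambda\lesssim1$ the following hold.*

1. *There is $x^\circ\in T$ with $f(\xi_a,x^\circ)\lesssim R+D(a)$ for all placements $a$ in $C$.*
2. *If $i^*$ is an outlier, then $h_i>R$ and $D(i^*)\le\Lambda h_i$.*
3. *$\sum_{i\in C}w_i^p|u(i^*)|^p\lesssim1$.*
4. *If $R\ge1/N$, then $\|E_2ME_2\|\lesssim R\gamma^{1/p}$, and the number of outliers $i^*$ is $\lesssim\gamma/(|C|R^p)$.*

*Proof.* (1) Since $\delta^2\lesssim|K|$, the average of $|\delta(a,j^*)|^{1/2}$ over $j\in C$ is $\lesssim D(a)^{1/2}$. Use (4) and average the triangle inequality for $f^{1/2}$ through $\xi_{j^*}$. This gives
$$f(\xi_a,\xi_b)\lesssim R+D(a)+D(b).\tag{8}$$
Take $x^\circ=\xi_b$ for a placement $b$ minimizing $D$.

(2) We have $|K(i^*,j^*)|\lesssim(R+e_{ij})^2$ and $1/N\lesssim R$. Hence $D(i^*)\le\frac\Lambda2(R+h_i)$ for a suitable $\Lambda$. Both claims follow when $D(i^*)>\Lambda R$.

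(3) Apply the definition of $E_2$ to each column of $E_2^{-1}$ and sum.

(4) Applying the definition of $E_2$ twice gives
$$\|E_2ME_2\|^p\lesssim\sum_{y\in\mathcal V}|E_2My|^p\lesssim\sum_{y,y'\in\mathcal V}|y^{\mathsf T}My'|^p .$$
By (4) and (8), $w_iw_j\lesssim\min(1,R/(\rho_{ij}+e_{ij}))^2$. So $w_iw_j|K(i^*,j^*)|\lesssim Re_{ij}\omega_{ij}$ by (3). The terms involving coordinate vectors total $\lesssim nN^{-2p}$. The whole sum is therefore $\lesssim R^p\gamma$.

If $i^*$ is an outlier, then $h_i>R$. Thus $\sum e_{ij}^{1/2}\ge|C|R^{1/2}/2$, where the sum is over the $j$ with $e_{ij}>R/4$. For these $j$ we have $e_{ij}^p\omega_{ij}^{1/2}\gtrsim e_{ij}^{1/2}R^{p-1/2}$. Each outlier therefore contributes $\gtrsim|C|R^p$ to $\gamma$. ∎

### 5.2 Choosing the Cut and the Certificate

Write $\mathcal N^*$ for the quantity $\mathcal N$ of Lemma 5 when every point is placed as in $X^*$.

**Lemma 8.** *Let $R\ge1/N$. With probability at least $1/2$, a random cut is good in the following sense. For every $\beta\ge\gamma$, a random certificate has probability $N^{-O(1)}$ of ensuring $\mathcal N^*\lesssim\theta^2\beta$, whatever cuts are made below.*

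*Proof.* Give index $i$ the mass
$$m_i=w_i^p|u(i^*)|^p+\mathbf 1[i^*\text{ is an outlier}]\,|C|R^p/\gamma .$$
These masses do not depend on the cut. They sum to $\lesssim1$ by Lemma 7, and $|u(i^*)|^p\lesssim m_i$ for inliers. For $Q\subseteq C$ put
$$\mathcal M_Q=\sup_{s>0}\frac1s\sum_{i\in Q,\ t_i\le s}m_i .$$
The maximal inequality gives $\Pr[\mathcal M_Q>y]\lesssim m(Q)/y$. In particular, with probability at least $7/8$,
$$\mathcal M_C\lesssim1.\tag{9}$$

*Robust case.* For $p<2$, (9) gives $\mathcal N^*\lesssim\beta\sum_{\ell\ge J_0}2^{-(2-p)\ell}$. This is at most $\theta^2\beta$ when $J_0$ is large.

*Least-squares case.* Set $y_J=\theta^2\big(J^{-3/2}+(J\log N)^{-1/2}\big)$. The bands grow geometrically and end at $J\lesssim\log N$. Hence $\sum_JJy_J\lesssim\theta^2$ and $\sum_J1/y_J=O(\log N)$. We require three more conditions:
$$\sum_J\sum_QJ\min(\mathcal M_Q,y_J)^2\lesssim\theta^2,\tag{10}$$
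$$\sum_J\ \sum_{Q:\,\mathcal M_Q>y_J}\log(2\mathcal M_Q/y_J)=O(\log N),\tag{11}$$
$$\sum_J\varrho^{-2.3}\sum_{\substack{i,j\in C:\ t_i\le\varrho,\\ \rho_{ij}+e_{ij}\le\varrho^{0.9}R}}K(i^*,j^*)^2\lesssim R^2\gamma .\tag{12}$$

Integrating the tail bound shows that a cube contributes $\lesssim Jy_Jm(Q)$ to (10) and $\lesssim m(Q)/y_J$ to (11) in expectation. In (12), we have $\Pr[t_i\le\varrho]\lesssim\varrho$ and $K^2\lesssim R^2e_{ij}^2\omega_{ij}^{1/2}\varrho^{1.35}$. So a band contributes $\lesssim\varrho^{0.05}R^2\gamma$ in expectation. By Markov's inequality, (9)–(12) hold together with probability at least $1/2$. Fix such a cut.

By (9), $g^0(X^*)\lesssim\beta\sum_J\varrho^{0.1}\le\theta^2\beta$. The scale-$\ell$ cells are disjoint, and each meets at most $c$ cubes of its band. The rest of $\mathcal N^*$ is therefore
$$\lesssim\beta\sum_\ell\sum_Q\Sigma_{Q,\ell}^2,\qquad \Sigma_{Q,\ell}=2^\ell\sum_{\substack{i\in Q:\ t_i\le2^{-\ell},\\ i^*\text{ inlier}}}g_Q(i^*).$$
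Every assignment to $Q$ gives $\Sigma_{Q,\ell}\lesssim W\mathcal M_Q$.

Call $Q$ *dense* if $\mathcal M_Q>y_J$. We claim that a dense cube has an assignment with $W<2\mathcal M_Q/y_J$ for which $\Sigma_{Q,\ell}\lesssim y_J$ throughout the band. Let $W$ be the least power of two that is at least $\mathcal M_Q/y_J$. By (9), $2\le W\le J^2$ when $J_0$ is large. We may assume that $Q$ contains a point with $t_i\le\varrho$, since otherwise $\Sigma_{Q,\ell}=0$.

We first show that small inliers in $Q$ stay close together in $X^*$. By (9), $m(Q)\lesssim\varrho$, so some $l\in Q$ has $m_l\lesssim\varrho/n_Q$. Let $i^*,j^*$ be small inliers in $Q$.

- If $l^*$ is an inlier, then (5) gives $K(i^*,l^*)^2\lesssim R^4\varrho^{3.8}$, so $e_{il}\lesssim\varrho^{0.95}R$. The same holds for $e_{jl}$. Applying (4) within $Q$ gives $e_{ij}\lesssim\varrho^{0.95}R$.
- If $l^*$ is an outlier, then $m_l\ge n_QR^2/\beta$, so $n_QR\lesssim\sqrt\beta$. By (5), $e_{ij}^2\lesssim n_QR^3\varrho^{2.8}/\sqrt\beta\lesssim R^2\varrho^{2.8}$.

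In both cases $\rho_{ij}+e_{ij}\le\varrho^{0.9}R$ when $J_0$ is large.

Now sum over the small inliers of $Q$ with $t_i\le\varrho$ on each side, and define
$$U=\varrho^{-1.1}\sum_{i\in A}u(i^*)u(i^*)^{\mathsf T},\qquad V=\varrho^{-1.1}\sum_{i\in B}v(i^*)v(i^*)^{\mathsf T}.$$
By (5) and (12), $\operatorname{tr}(UV)\lesssim\varrho^{0.1}$. Let $\Pi_0$ project onto the eigenspaces of $U$ with eigenvalue above $\varrho^{0.05}$. Then
$$\operatorname{tr}(\Pi_0^\perp U)\lesssim\varrho^{0.05},\qquad \operatorname{tr}(\Pi_0V)\lesssim\varrho^{0.05}.$$
Choose $\Pi$ in the net with $\|\Pi-\Pi_0\|\le1/W$. We have $W|\Pi^\perp u|^2\le2W|\Pi_0^\perp u|^2+2|u|^2/W$, and similarly for $W|\Pi v|^2$. Since $2^\ell\le\varrho^{-1.1}$,
$$\Sigma_{Q,\ell}\lesssim\mathcal M_Q/W+W\varrho^{0.05}\lesssim y_J$$
when $J_0$ is large. This proves the claim.

A random certificate makes this assignment to a given dense cube with probability at least $W^{-c}$. By (11), it does so for all dense cubes with probability $N^{-O(1)}$. The other cubes are independent of this event and have $\mathbb EW^2\lesssim1$. Conditional on the event, (10) bounds the expectation of $\sum\Sigma_{Q,\ell}^2$ by $c\theta^2$. Markov's inequality finishes the proof. ∎

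### 5.3 Completing the Reference Hierarchy

Let $o$ be the index of the first good cut, or $1$ at a halving step. Put
$$\chi=\gamma+\sum_{A\times B}|G_{ij}|^p+|B|\sum_{i\in A}h_i^p+|A|\sum_{j\in B}h_j^p .$$
Let $\beta$ be the least power of two that is at least $\chi$ and, below the root, at least a quarter of the parent's $\beta$. Choose a stored certificate with $\mathcal N^*\lesssim\theta^2\beta$. By Lemma 8, one exists at every cut with probability at least $1-N^{-2}$.

**Lemma 9.** *Each reference label satisfies (6), is not rejected, and has $S(X_A^*),S(X_B^*)\lesssim1$.*

*Proof.* The bounds on $S$ follow from Lemma 7(2,3) and $\beta\ge\chi$. Lemma 7(4) shows that the norm test is passed. It remains to prove that $H$ is tame. We use the fact that $f/L$ is tame on a ball of radius $O(L)$, as one sees by covering the ball with smaller balls.

Write $\sigma(a)=|C'|^{1/p}s(a)\ge1$ for $a$ in the child $C'$. Then $H=\tilde\delta/(\eta\sigma(a)\sigma(b))$.

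*Two inliers.* By Lemma 7(1), the points $\xi_a$ of inliers lie in a ball of radius $cR$. So $\delta/R$, $q/R$ and $\rho/R$ are tame. At a halving step $R\le\eta$, and this suffices. At a cut,
$$H=\Big\langle\frac{u(a)}{s(a)},\frac{v(b)}{s(b)}\Big\rangle\cdot\frac Rq\cdot\min\big(1,\max(0,2^{J_0+1}\rho_{ij}/R-1)\big).$$
The first factor is an inner product of bounded vectors in $\mathbb R^r$, so it is tame. The product of the other two is tame because the last one vanishes unless $q\gtrsim2^{-J_0}R$.

*An outlier.* By symmetry suppose that $a$ is an outlier. Put $L=R+\eta$ and $L_a=L+f(\xi_a,x^\circ)$. Then
$$H=\pm\frac{L\big(f(\xi_a,\xi_b)-f(\zeta_a,\zeta_b)\big)}{L_aL_b}\cdot\frac{L_a}{\eta\sigma(a)}\cdot\frac{L_b}{L\sigma(b)} .$$
The last two factors are bounded, by Lemma 7(1) and because outliers have $D>R$. The term containing $\zeta$ is tame by (4). The triangle inequality gives
$$\Big|\frac{Lf(\xi_a,\xi_b)}{L_aL_b}-\frac L{L_b}\Big|\le\frac L{L_a}.$$
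So where $L_a>L/\vartheta$, the remaining term is within $\vartheta$ of a bounded function of $b$. The symmetric statement holds where $L_b>L/\vartheta$. Elsewhere both points lie in a ball of radius $L/\vartheta$. Hence this term is tame too. ∎

**Lemma 10.** *In the reference hierarchy, $\sum_C\beta_C\lesssim\mathrm{cost}(Z)+N^{-1/2}$. With probability at least $1-N^{-2}$, every path is within budget.*

*Proof.* On a path, each dyadic range of $R\ge1/N$ occurs at most $c$ times. So $\sum_C\omega_{ij}^{1/2}\lesssim1$ over these cells, for every pair $i,j$. There are $\lesssim n\log N$ nonempty cells. Hence $\sum_C\gamma_C\lesssim\mathrm{cost}(Z)+N^{-1/2}$.

Fix $i$, with path $C_0\supseteq C_1\supseteq\cdots$. Its terms $h_i^p$ contribute $\sum_l(|C_l|-|C_{l+1}|)\,h_i(C_l)^p$ to $\sum\chi_C$. For each $m\le|C_l|$, the number $h_i(C_l)^{1/2}$ is at most the average of the $m$ largest values among all $e_{ij}^{1/2}$. Hardy's inequality with exponent $2p$ therefore bounds the contribution by $4\sum_je_{ij}^p$.

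Each $|G_{ij}|^p$ appears once. Finally, $\beta_C\le2\chi_C+\beta_{\rm parent}/4$ implies $\sum\beta_C\le4\sum\chi_C$. This proves the first claim.

For the budget, let $\mathrm{up}(E,E')=\max(0,\log\|E'E^{-1}\|)$. Considering the singular values of $E'E^{-1}$ gives
$$\mathrm{dist}(E,E')\le(r+1)\,\mathrm{up}(E,E')+\log\det E-\log\det E' .$$
The determinants telescope along a path and contribute $O(\log N)$. It thus suffices to bound the upward movement.

For a child $C'$ of $C$, the definitions give
$$\mathrm{up}(E_1^C,E_1^{C'})\le c+4\log(|C|/|C'|),\qquad \m{up}(E_2^C,E_2^{C'})\le c+\mathrm{dist}(E_1^C,E_1^{C'}).$$
The second bound holds because $R$ does not increase, so a weight $w_j$ grows by a factor of at most $\exp\mathrm{dist}(E_1^C,E_1^{C'})$. Thus $E_1$, and then $E_2$, moves by $O(\log N)$ in total. So does $\log\beta$, which has range $O(\log N)$ and falls by at most $\log4$ per step.

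Along the path of a fixed index, each $o$ is conditionally dominated by a geometric variable of mean $2$. Their sum is $O(\log N)$ with probability at least $1-N^{-3}$. Take a union bound over the $n$ indices. ∎

### 5.4 Comparing with the Optimum

Let $\mathrm{ref}(C)=0$ for terminal cells. For other reference cells put
$$\mathrm{ref}(C)=I(X_A^*,X_B^*)+c\theta\beta+\sum_{C'\in\{A,B\}}\Big(\Gamma g^0(X_{C'}^*)+16\,\mathrm{near}_{C'}(X_{C'}^*)^2+\mathrm{ref}(C')\Big),$$
with $c$ sufficiently large.

**Lemma 11.** *Suppose that the reference certificates exist and all reference paths are within budget. Every call reached through reference labels and certificates returns a plan with*
$$\varphi(\pi)+g(\pi)^2+\mathrm{val}(\pi)\le\varphi(X_C^*)+8g(X_C^*)^2+\lambda_0^2+\mathrm{ref}(C).$$

*Proof.* We use induction from the terminal cells, where the claim is immediate. First we show that for each $\lambda$, some recorded split $\tau$ satisfies
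$$(\varphi+\lambda g)(\tau)+\mathrm{val}(\tau)\le(\varphi+\lambda g)(X_C^*)+\lambda^2/128+\mathrm{ref}(C).\tag{13}$$

Use the reference label and certificate. Put $\varphi'=\varphi+\lambda g+\Gamma g^0$, and define the excess of a child plan by
$$\begin{aligned}\mathrm{ex}_{C'}={}&\varphi'(\pi_{C'})+\mathrm{near}_{C'}(\pi_{C'})^2+\mathrm{val}(\pi_{C'})\\&-\varphi'(X^*_{C'})-16\,\mathrm{near}_{C'}(X^*_{C'})^2-(\lambda/16)^2-\mathrm{ref}(C').\end{aligned}$$
Inequality (13) amounts to
$$\mathrm{ex}_A+\mathrm{ex}_B+I(\pi_A,\pi_B)\le I(X_A^*,X_B^*)+c\theta\beta .$$
By induction and Lemma 9, every choice of $F$ and $\alpha$ gives
$$\mathrm{ex}_{C'}+F(\pi_{C'})+\alpha\beta S(\pi_{C'})^2\le F(X_{C'}^*)+c\alpha\beta.\tag{14}$$
This settles the case of an empty child.

Otherwise, for $A$ take $\alpha=\theta$ and the field approximating $I(\cdot,X_B^*)$. Write $S_A=S(\pi_A)$. Lemma 4 and (14) give
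$$\mathrm{ex}_A+I(\pi_A,X_B^*)+\tfrac12\theta\beta S_A^2\le I(X_A^*,X_B^*)+c\theta\beta.\tag{15}$$

If $S_A\le\Lambda_1$, for $B$ take $\alpha=\theta$ and the field approximating $I(\pi_A,\cdot)$. The same argument gives
$$\mathrm{ex}_B+I(\pi_A,\pi_B)\le I(\pi_A,X_B^*)+c\theta\beta .$$

If $S_A>\Lambda_1$, for $B$ take $F=0$ and $\alpha=c_1^2/\theta$. By (7),
$$I(\pi_A,\pi_B)\le c_1\beta+\tfrac14\theta\beta S_A^2+\alpha\beta S(\pi_B)^2 .$$
Since $\Lambda_1$ is large, (14) then gives $\mathrm{ex}_B+I(\pi_A,\pi_B)\le\frac12\theta\beta S_A^2$.

In either case, adding (15) proves (13).

Now let $\pi$ be the returned plan and $\bar g=g(\pi)$. Let $\lambda\ge\lambda_0$ be the least power of two with $\lambda\ge2\bar g$. It is among those tried, since $g\le N^{O(1)}$. First-order optimality in Step 4, in the direction of $\tau$, gives
$$\varphi(\pi)+\bar g^2+\mathrm{val}(\pi)\le\varphi(\tau)+\lambda g(\tau)+\mathrm{val}(\tau)-\bar g^2 .$$
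Apply (13) and the inequality $\lambda g(X_C^*)\le8g(X_C^*)^2+\lambda^2/32$. The remaining term is $5\lambda^2/128-\bar g^2$. It is at most $\lambda_0^2$, because either $\lambda=\lambda_0$ or $\lambda\le4\bar g$. ∎

*Proof of Proposition 3.* At every reference cut, $\Gamma\mathcal N^*\lesssim\theta\beta$. Each field $\mathrm{near}_{C'}$ has at most $c$ nonzero terms. So
$$\mathrm{ref}(\text{root})\le\sum_CI(X_A^*,X_B^*)+c\theta\sum_C\beta_C .$$
Apply (1) and the first part of Lemma 5 to $X^*$. This bounds the right side by $(1+\theta)\mathrm{cost}(X^*)+c\theta\sum_C\beta_C$. By Lemmas 5, 10 and 11, executing the returned plan has expected cost at most
$$\mathrm{cost}(X^*)+c\theta\big(\mathrm{cost}(Z)+N^{-1/2}\big).$$
No execution costs less than $X^*$. By Markov's inequality, the best of $O(\log N)$ executions has at most twice this excess, except with probability $N^{-2}$. Take $2c\theta\le\varepsilon$. Lemma 6 gives the running time. ∎

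## 6 From Improvement to Approximation

*Proof of Theorem 1.* Any configuration in $P^n$ costs at most $N^3$. Start from one and apply Proposition 3 repeatedly. After $O(\log N)$ rounds the cost is at most
$$\mathrm{cost}(X^*)/(1-\varepsilon)+2N^{-1/2}.$$
The failure probability is $O(\log N)/N\le1/n$.

It remains to choose $P$. In $\mathbb R^k$, placing all points together costs at most $n^2\Delta^p$. So an optimum has diameter at most $2n^2\Delta$, and we translate and rescale it into the unit ball.

Let $P$ be a maximal $\kappa$-separated subset of the unit ball or of the sphere. In the geodesic case, choose it in projective space and include both lifts. Then we may take $N=(n\Delta/\kappa)^{O(1)}$. Rounding an optimum to $P$ changes each distance by at most $c\kappa$. By (1), in the rescaled units,
$$\mathrm{cost}(X^*)\le(1+\varepsilon)\mathrm{OPT}+O(n^2\kappa).$$
Undoing the rescaling multiplies the additive errors by at most $(2n^2\Delta)^2$. Take $1/\kappa$ and $N$ to be sufficiently large powers of $n\Delta$, and divide $\varepsilon$ by a constant. ∎

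*Proof of Corollary 2.* Let $\mathcal G_{ij}=(d_{1i}^2+d_{1j}^2-d_{ij}^2)/2$, with $d_{ii}=0$. If $\mathcal G$ is positive semidefinite of rank at most $k$, factoring it gives a configuration of cost zero.

Otherwise take a maximal positive definite principal submatrix. If its order exceeds $k$, then $\mathcal G$ has a positive principal minor of order $k+1$. If not, its Schur complement is nonzero and has no positive diagonal entry. Adding one or two indices then gives a negative principal minor of order at most $k+2$.

In either case, no Gram matrix of points in $\mathbb R^k$ has a corresponding minor of that sign. Since $2\mathcal G$ is integral, the minor has absolute value at least $2^{-k-2}$. It is a polynomial of bounded degree in a bounded number of the distances. So every configuration misses some $d_{ij}$ by at least $\Delta^{-c}$, and $\mathrm{OPT}\ge\Delta^{-2c}$. Apply Theorem 1 with accuracy $\varepsilon/2$ and with $\Delta$ enlarged to a sufficiently large power. ∎
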